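\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\setlist[enumerate]{leftmargin=2.2em,label=(\roman*)}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Gam}{\Gamma}
\newcommand{\Lam}{\Lambda}
\newcommand{\calP}{\mathcal P}
\newcommand{\calN}{\mathcal N}
\newcommand{\calT}{\mathcal T}
\newcommand{\calS}{\mathcal S}
\newcommand{\calC}{\mathcal C}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\sgn}{sgn}

\title{Attainable Breakdown Frontiers for\\ Transported Quantile Treatment Effects}
\author{Claude}
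\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested sensitivity model of \citet{Wang2026} bounds hidden confounding in a
source study by $\Gam$ and outcome shift to a target population by $\Lam$. It
summarizes the robustness of a quantile treatment effect (QTE) by a breakdown
frontier $\Lam=f(\Gam)$. We ask which curves can arise in this way. We find in
closed form the rates at which each bias can always be exchanged for the other,
given only an overlap constant. These rates confine the slope of every frontier
to an explicit interval. Locally nothing more is true: every Lipschitz curve
with slopes in a compact part of the interior of that interval is, near the
given point, the frontier of a single QTE. The exchange rates also account for
every implication among three sensitivity analyses of one QTE, though not in
general among four. For conclusions about finitely many quantiles, with no
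fixed overlap constant, the closure of the set of finite frontiers consists
exactly of the functions with $f(\Gam)/(1+h)\le f(\Gam+h)\le f(\Gam)$. Average
effects are much more rigid. The cube of their frontier is always convex, and no
smaller power is. Finally, we give confidence bands for the frontier with an
explicit width bound that requires no density, active-set or gradient condition.
With finitely many covariate values, the minimax error is of order
$\min\{1,(v\sqrt n)^{-1}\}$, where $v$ bounds from below the share of variance
in the threshold indicators that covariates leave unexplained.
\end{abstract}

\section{Introduction}

An effect estimated in an observational study and then carried to another
population faces two threats. Treatment may be confounded in the study, and the
outcome distribution may differ between the populations at the same covariate
value. \citet{Wang2026} controls the first by an odds-ratio bound $\Gam$ and the
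second by a likelihood-ratio bound $\Lam$, and obtains sharp bounds on the
target quantile treatment effect at each $s=(\Gam,\Lam)$. When the effect is
positive at $s=(1,1)$, the analysis is summarized by the breakdown frontier
\[
        f_\tau(\Gam)=\inf\{\Lam\ge1:\Delta^-_{(\Gam,\Lam)}(\tau)\le0\},
\]
where $\Delta^-_s(\tau)$ is the sharp lower bound at quantile level $\tau$.

This paper asks which functions can be frontiers. They are obviously
nonincreasing. Any further property shared by all of them is a rule by which a
reader can pass from reported sensitivity analyses to unreported ones without
the data. Suppose that an effect survives confounding alone at $\Gam=2$ and
shift alone at $\Lam=1.5$. Which mixtures of the two must it survive? If it
breaks down at two sensitivity values, must it break down between them? The
answer also tells us which regularity conditions are harmless when the frontier
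is estimated.

Our first result is the exact exchange rate between the two biases. Let the
source propensity lie in $[\eta,1-\eta]$ and put $\xi=\eta/(1-\eta)$.
Theorem~\ref{thm:order} determines when the envelopes at one sensitivity value
contain those at another for every such law. It implies that wherever
$1<f_\tau<\infty$ and the derivative exists,
\begin{equation}\label{eq:introslope}
        \xi\min\Big\{\frac{f_\tau(\Gam)}{\Gam(\Gam+\xi)},\ \frac1{1+\xi\Gam}\Big\}
        \ \le\ -f_\tau'(\Gam)\ \le\ \frac{f_\tau(\Gam)}{1+\xi\Gam}.
\end{equation}

Our second and main result is a converse, in three forms. Any verdicts at three
sensitivity values that respect the exchange rates are produced by some law
(Theorem~\ref{thm:three}). Any Lipschitz curve that satisfies
\eqref{eq:introslope} with room to spare is locally the frontier of some law
(Theorem~\ref{thm:local}). If $\eta$ is unrestricted and the conclusion is that
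finitely many QTEs are all positive, then the closure of the set of finite
frontiers is exactly
\[
        \Big\{g\ge1:\ \frac{g(\Gam)}{1+h}\le g(\Gam+h)\le g(\Gam)
        \text{ for all }\Gam\text{ and }h\ge0\Big\}
\]
(Theorem~\ref{thm:global}).

Third, we show that average effects do not have this freedom. For the target
average treatment effect, the cube of the frontier is a convex function of
$\Gam$ under every law, and the exponent three cannot be lowered
(Theorem~\ref{thm:cube}). Breakdown can therefore be interpolated between two
sensitivity values for a mean. For a QTE it cannot.

Fourth, we show that the frontier is statistically stable although it need not
be smooth. A band of half-width $\varepsilon$ for the CDF envelopes gives a band
of width $O(\varepsilon/v)$ for $\log f_\tau$, where $v$ measures residual
outcome variation (Theorem~\ref{thm:stable}). Atoms and gaps are allowed. With
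finitely many covariate values this yields the minimax rate
(Theorem~\ref{thm:minimax}), over a class in which the QTE bounds themselves
have no uniformly consistent estimator.

\section{Literature review and gap}\label{sec:lit}

The confounding layer is the marginal sensitivity model of \citet{Tan2006}.
Sharp bounds under it are due to \citet{DornGuo2023} for means and to
\citet{MastenPoirierRen2025} for distributions and quantiles.
\citet{Asiaee2026} treat the likelihood-ratio shift layer for means.
\citet{Wang2026} nests the two layers, proves that the resulting CDF envelopes
are attainable, compares them with a single product bound, and defines the
frontier studied here. We take these identification results as given. The shift
map is a reflection of the trade-off function of pure differential privacy, and
ordering such maps pointwise is standard in that literature
\citep{DongRothSu2022}.

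Breakdown points for identifying assumptions go back to
\citet{HorowitzManski1995}. \citet{KlineSantos2013} study inference on them, and
\citet{Imbens2003} draws two-parameter sensitivity contours.
\citet{MastenPoirier2020} introduce breakdown frontiers, read their slope as a
marginal rate of substitution between assumptions, and estimate them at the
root-$n$ rate for continuously distributed outcomes. Frontiers have since been
derived for data fusion \citep{Lanners2025}, instrumental variables
\citep{Picchetti2026} and production models \citep{AcerenzaRosas2026}. This work
starts from an observed law and computes or estimates its frontier.

In several familiar two-parameter analyses the shape of the curve is known in
advance. The amplification curves of \citet{RosenbaumSilber2009}, the
bounding-factor curves of \citet{DingVanderWeele2016} and the partial-$R^2$
contours of \citet{CinelliHazlett2020} belong to fixed families, from which the
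data select a member through a scalar summary. The multiple-bias bounds of
\citet{SmithMathurVanderWeele2021} have the same feature. A sharp nonparametric
frontier depends on the whole observed law. We know of no earlier description of
the set of curves that it traces as this law varies.

\section{Notation and statistical model}\label{sec:notation}

\subsection{Observed data}

We keep the notation of \citet{Wang2026}. Source units have $R=1$ and reveal
covariates $X$, a binary treatment $A$ and a bounded outcome $Y$. Target units
have $R=0$ and reveal only $X$. Let $\pi_r=P(R=r)$. The target covariate law
$P_0^X$ has a density $\omega$ with respect to the source covariate law $P_1^X$,
and $E_0$ is expectation under $P_0^X$. Put
\[
        e_a(x)=P(A=a\mid R=1,X=x),\qquad
        p_a(y,x)=P(Y\le y\mid R=1,A=a,X=x).
\]
For $\eta\in(0,1/2]$, let $\calP_\eta$ be the class of observed laws with
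$e_1(X)\in[\eta,1-\eta]$ almost surely. Let $\calP_0$ be the class with
$e_1(X)\in(0,1)$. Throughout, $\xi=\eta/(1-\eta)\in[0,1]$ and
$F^{-1}(\tau)=\inf\{y:F(y)\ge\tau\}$.

\subsection{Primitive sensitivity maps}

For $s=(\Gam,\Lam)\in[1,\infty)^2$ and $p,q,e\in[0,1]$, let
$u_\Gam(e)=e+\Gam(1-e)$, $\ell_\Gam(e)=e+(1-e)/\Gam$, and
\begin{align*}
        T_\Lam(q)&=\min\{\Lam q,\ 1-(1-q)/\Lam\},\\
        C_\Gam(p,e)&=\min\{u_\Gam(e)p,\ 1-\ell_\Gam(e)(1-p)\}=ep+(1-e)T_\Gam(p),\\
        G_s(p,e)&=T_\Lam\{C_\Gam(p,e)\}.
\end{align*}
The map $T_\Lam$ changes branch at $q=1/(\Lam+1)$, and $C_\Gam$ does so at
$p=1/(\Gam+1)$. All three maps are increasing concave bijections of $[0,1]$.
Moreover, $C_\Gam$ is nondecreasing and concave in $\Gam$, and $G_s(p,e)$ is
strictly increasing in $\Lam$ when $0<p<1$. We will also use
\begin{equation}\label{eq:crude}
        p\le G_s(p,e)\le\Gam\Lam p,\qquad 1-G_s(p,e)\ge(1-p)/(\Gam\Lam).
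\end{equation}

\subsection{Sensitivity model and frontiers}

The model places two restrictions on each potential outcome $Y^a$ separately,
given $X$. In the source, conditioning on $Y^a$ changes the odds of treatment by
a factor in $[\Gam^{-1},\Gam]$. The target law of $Y^a$ has a density in
$[\Lam^{-1},\Lam]$ with respect to its source law. By Theorem~1 and Lemma~2 of
\citet{Wang2026}, the target CDF of $Y^1$ is at most $\psi^+_{1,s}$, the target
CDF of $Y^0$ is at least $\psi^-_{0,s}$, and one admissible law attains both,
where
\[
        \psi^+_{1,s}(y)=E_0G_s\{p_1(y,X),e_1(X)\},\qquad
        \psi^-_{0,s}(y)=1-E_0G_s\{1-p_0(y,X),e_0(X)\}.
\]
That theorem is stated with $e_a$, $\pi_r$ and $\omega$ bounded away from their
boundary values. Every law that we construct has these properties, and our
proofs use only the displayed formulas. The lower bounds on the QTE and on the
average effect are
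\[
        \Delta^-_s(\tau)=(\psi^+_{1,s})^{-1}(\tau)-(\psi^-_{0,s})^{-1}(\tau),
        \qquad
        \mu^-_s=\int\{\psi^-_{0,s}(y)-\psi^+_{1,s}(y)\}\,dy.
\]

\begin{definition}[Breakdown regions and frontiers]
For $\tau\in(0,1)$ and nonempty $\calT\subset(0,1)$, let
\[
        \calN_\tau=\{s:\Delta^-_s(\tau)\le0\},\qquad
        \calN_\calT=\bigcup_{\tau\in\calT}\calN_\tau,\qquad
        \calN_\av=\{s:\mu^-_s\le0\}.
\]
The frontier of a region $\calN$ is
$\Gam\mapsto\inf\{\Lam\ge1:(\Gam,\Lam)\in\calN\}\in[1,\infty]$. The frontiers of
these three regions are written $f_\tau$, $f_\calT$ and $f_\av$.
\end{definition}

If the QTE is positive at $(1,1)$, then $\calN_\tau$ is the interval-hull
non-refutation region of \citet{Wang2026}. Negative effects are handled by
exchanging the arms. Outside $\calN_\calT$, the QTE is known to be positive at
every level in $\calT$. By the definition of the inverse, $s\in\calN_\tau$ if
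and only if some $y\in\mathbb R$ satisfies
\begin{equation}\label{eq:witness}
        \psi^+_{1,s}(y)\ge\tau
        \qquad\text{and}\qquad
        \psi^-_{0,s}(y')<\tau\ \text{ for all }y'<y.
\end{equation}

\section{Theory}\label{sec:theory}

We first derive restrictions that every frontier obeys and then construct laws
with prescribed frontiers. The last two subsections concern average effects and
estimation. All proofs are in the appendices.

\subsection{Exchange rates: trading confounding for outcome shift}

Write $s\preceq_\eta s'$ if $G_s\le G_{s'}$ on $[0,1]\times[\eta,1-\eta]$. Under
any law in $\calP_\eta$, a breakdown region that contains $s$ then contains
$s'$. This order has a closed form.

\begin{theorem}[Exchange order]\label{thm:order}
Let $\eta\in[0,1/2]$ and $s_i=(\Gam_i,\Lam_i)$, with $h=\Gam_2-\Gam_1\ge0$. Then
\begin{align}
        s_2\preceq_\eta s_1&\iff
        \Lam_1-\Lam_2\ \ge\ \frac{h\Lam_2}{\min\{\Gam_1+\xi,\ 1+\xi\Gam_2\}},
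        \label{eq:steep}\\
        s_1\preceq_\eta s_2&\iff
        \Lam_1-\Lam_2\ \le\ \xi h\min\Big\{\frac{\Lam_1}{\Gam_2(\Gam_1+\xi)},\
        \frac1{1+\xi\Gam_1}\Big\}.\label{eq:flat}
\end{align}
\end{theorem}

The exchange is asymmetric. Multiplying $\Lam$ by $1+h$ always covers an
increase of $h$ in $\Gam$. In the other direction, the right side of
\eqref{eq:flat} is less than $\xi\Lam_1/(\Gam_1+\xi)$ for all $h$ when $\xi>0$.
Even unlimited confounding can only be relied on to replace a fixed fraction of
$\Lam$.

For $s=(\Gam,\Lam)$, define the limiting rates
\[
        \sigma_-(s)=\xi\min\Big\{\frac{\Lam}{\Gam(\Gam+\xi)},\ \frac1{1+\xi\Gam}\Big\},
        \qquad
        \sigma_+(s)=\frac{\Lam}{1+\xi\Gam}.
\]
They satisfy $\sigma_-(s)<\sigma_+(s)$ whenever $\Lam>1$.

\begin{corollary}[Slope of a frontier]\label{cor:slope}
Let $P\in\calP_\eta$, and let $f$ be $f_\tau$, $f_\calT$ or $f_\av$. Either
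$f\equiv\infty$, or $f$ is finite and, for $h\ge0$,
\[
        f(\Gam+h)\le f(\Gam)\le
        \Big(1+\frac{h}{\min\{\Gam+\xi,\ 1+\xi(\Gam+h)\}}\Big)f(\Gam+h).
\]
In the second case $\log f$ is $1$-Lipschitz. If $s=(\Gam,f(\Gam))$ and
$1<f(\Gam)<\infty$, then every limit point of
$\{f(\Gam_1)-f(\Gam_2)\}/(\Gam_2-\Gam_1)$ as $\Gam_1,\Gam_2\to\Gam$ lies in
$[\sigma_-(s),\sigma_+(s)]$.
\end{corollary}

\subsection{Attainable frontiers: finite, local and global converses}

The constructions rest on one observation. With suitable covariates, each arm
and each quantile level can be given its own outcome law, propensity and
effective level. For $e,z\in(0,1)$, let $\alpha(s;e,z)\in(0,1)$ be the solution
of $G_s(\alpha,e)=z$.

\begin{lemma}[Embedding]\label{lem:embed}
Let $\eta\in(0,1/2]$ and $0<\tau_1<\dots<\tau_k<1$. For $a\in\{0,1\}$ and
$j\le k$, let $e_{aj}\in[\eta,1-\eta]$ and $z_{aj}\in(0,1)$, and let $F_{aj}$ be
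the CDF of a law on $[0,1]$. Some law in $\calP_\eta$, with finitely many
covariate values and $\omega\equiv1$, satisfies
\begin{equation}\label{eq:embed}
        \Delta^-_s(\tau_j)=F_{1j}^{-1}\{\alpha(s;e_{1j},z_{1j})\}
        -F_{0j}^{-1}\{1-\alpha(s;e_{0j},z_{0j})\}
        \qquad\text{for all }s\text{ and }j.
\end{equation}
Given numbers $p_{aj}\in(0,1)$, the $F_{aj}$ can be chosen to make
$\calN_{\tau_j}$ equal to either $H_{1j}\cap H_{0j}$ or $H_{1j}\cup H_{0j}$,
where
\[
        H_{1j}=\{s:G_s(p_{1j},e_{1j})\ge z_{1j}\},\qquad
        H_{0j}=\{s:G_s(p_{0j},e_{0j})>z_{0j}\}.
\]
\end{lemma}

\subsubsection{Finitely many sensitivity values}

The next theorem shows that Theorem~\ref{thm:order} is sharp for the QTE itself.
It also shows that two analyses together imply nothing about a third beyond what
each implies alone.

\begin{theorem}[Three sensitivity values]\label{thm:three}
Fix $\eta\in(0,1/2]$ and $\tau\in(0,1)$. Let $V$ and $W$ be nonempty subsets of
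$[1,\infty)^2$ with $|V|+|W|\le3$. There is a law in $\calP_\eta$ with
$V\subset\calN_\tau$ and $W\cap\calN_\tau=\emptyset$ if and only if no $s\in V$
and $s'\in W$ satisfy $s\preceq_\eta s'$.
\end{theorem}

The case of most practical interest is that of two one-layer analyses.

\begin{corollary}[What two one-layer analyses certify]\label{cor:onelayer}
Fix $\eta\in(0,1/2]$ and $\tau$. Positivity of $\Delta^-_s(\tau)$ at both
$(1,\Lam_0)$ and $(\Gam_0,1)$ implies positivity at $(\Gam,\Lam)$, for every law
in $\calP_\eta$, if and only if
\[
        \Lam\{\eta+(1-\eta)\Gam\}\le\Lam_0
        \quad\text{or}\quad
        \Lam-1\le\xi(\Gam_0-\Gam)
        \min\Big\{\frac{\Lam}{\Gam_0(\Gam+\xi)},\ \frac1{1+\xi\Gam}\Big\}.
\]
\end{corollary}

The number three in Theorem~\ref{thm:three} cannot be raised.

\begin{proposition}[A four-point obstruction]\label{prop:four}
Let $V=\{(4,5),(6,3)\}$ and $W=\{(3,10-\delta),(5,9/2)\}$, with $\delta>0$
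sufficiently small. For all sufficiently small $\eta$, no $s\in V$ and $s'\in W$
satisfy $s\preceq_\eta s'$. Yet no law in $\calP_0$ and no $\tau$ have
$V\subset\calN_\tau$ and $W\cap\calN_\tau=\emptyset$.
\end{proposition}

\subsubsection{Curves at a single quantile}

Formula \eqref{eq:embed} expresses each quantile bound as an ordinary quantile
at a shifted level, as in the conditional bounds of \citet{MastenPoirier2018}.
With two sensitivity parameters, the two shifted levels can serve as
coordinates. In these coordinates the frontier is a piece of the P--P plot of
the two arms.

\begin{proposition}[P--P representation]\label{prop:pp}
Take $k=1$ in Lemma~\ref{lem:embed} and fix $e_{a1}$ and $z_{a1}$. Let
$g:I\to(1,\infty)$ be continuous on a compact interval $I\subset[1,\infty)$, and
put
\[
        b_1(\Gam)=\alpha\{(\Gam,g(\Gam));e_{11},z_{11}\},\qquad
        b_0(\Gam)=1-\alpha\{(\Gam,g(\Gam));e_{01},z_{01}\}.
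\]
There are continuous CDFs $F_{11},F_{01}$, strictly increasing on their support
$[0,1]$, for which \eqref{eq:embed} has frontier $g$ on $I$ if and only if
\[
        \sgn\{b_1(\Gam)-b_1(\Gam')\}=\sgn\{b_0(\Gam)-b_0(\Gam')\}
        \qquad\text{for all }\Gam,\Gam'\in I.
\]
\end{proposition}

A law with no covariates satisfies \eqref{eq:embed} with $e_{a1}=e_a$,
$z_{11}=\tau$ and $z_{01}=1-\tau$. Proposition~\ref{prop:pp} therefore
characterizes the frontiers of such laws when the arm CDFs are continuous and
strictly increasing. With covariates, the effective levels can be placed next to
the points where $G_s$ changes branch. This gives the converse of
Corollary~\ref{cor:slope}.

\begin{theorem}[Frontiers of a single QTE]\label{thm:local}
Fix $\eta\in(0,1/2]$ and $\tau\in(0,1)$.
\begin{enumerate}
\item Let $s_0=(\Gam_0,\Lam_0)$ with $\Lam_0>1$, and let
$\sigma_-(s_0)<m_0\le m_1<\sigma_+(s_0)$. Suppose that $g$ is Lipschitz near
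$\Gam_0$, that $g(\Gam_0)=\Lam_0$, and that $m_0\le-g'\le m_1$ almost
everywhere. Then some law in $\calP_\eta$ has $f_\tau=g$ on a neighborhood of
$\Gam_0$ in $[1,\infty)$.
\item Let $g:[1,\bar\Gam]\to(1,\infty)$ be continuous, with $(\Gam+\xi)g(\Gam)$
strictly increasing and $g(\Gam)/(1+\xi/\Gam)$ strictly decreasing. Then some
law in $\calP_\eta$ has $f_\tau=g$ on all of $[1,\bar\Gam]$. No covariates are
needed if $\tau\le1/\{2\bar\Gam g(1)\}$.
\end{enumerate}
\end{theorem}

A QTE frontier can thus have corners of either orientation. It can also fail to
be continuously differentiable on every subinterval of a neighborhood: let $-g'$
take each of two values on a set of positive measure in every interval.

\subsubsection{Curves at finitely many quantiles}

Applications usually report QTEs on a finite grid of levels. For the conclusion
that all of them are positive, the exchange rates at $\eta=0$ are the only
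global restriction. Fix $\bar\Gam\in(1,\infty)$ and let
\[
        \calC=\Big\{g:[1,\bar\Gam]\to[1,\infty)\ :\
        \frac{g(\Gam)}{1+h}\le g(\Gam+h)\le g(\Gam)
        \text{ for }1\le\Gam\le\Gam+h\le\bar\Gam\Big\}.
\]

\begin{theorem}[Global characterization]\label{thm:global}
The class $\calC$ is the uniform closure on $[1,\bar\Gam]$ of the set of finite
frontiers $f_\calT$, as the law ranges over $\calP_0$ and $\calT$ over finite
subsets of $(0,1)$. More precisely, let $g\in\calC$ and $\delta>0$, and let
$\calT$ be any set of $k$ levels. Then there are $\eta>0$ and a law in
$\calP_\eta$ such that
\[
        g<f_\calT\le\Big(1+\frac{\bar\Gam-1}{k}+\delta\Big)g
        \qquad\text{on }[1,\bar\Gam].
\]
\end{theorem}

\subsection{Average effects: convexity after cubing}

The map $G_s$ is not concave in $s$, because its first branch contains the
product $\Gam\Lam$. A substitute holds along segments that are straight in
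$(\Gam,\Lam^3)$. The mixing weight differs from the position along the segment,
but it does not depend on $(p,e)$, so the inequality can be integrated.

\begin{lemma}[Cubic interpolation]\label{lem:cube}
Let $\Gam_1<\Gam_2$, $\Lam_1>\Lam_2$ and $t\in(0,1)$. Define $s=(\Gam,\Lam)$ and
$\theta\in(0,1)$ by
\[
        \Gam=(1-t)\Gam_1+t\Gam_2,\qquad
        \Lam^3=(1-t)\Lam_1^3+t\Lam_2^3,\qquad
        \Lam=(1-\theta)\Lam_1+\theta\Lam_2.
\]
Then $G_s\ge(1-\theta)G_{s_1}+\theta G_{s_2}$ on $[0,1]^2$, where
$s_i=(\Gam_i,\Lam_i)$.
\end{lemma}

\begin{theorem}[Cube law]\label{thm:cube}
For every law in $\calP_0$ with finite $f_\av$, the function $f_\av^{\,3}$ is
convex on $[1,\infty)$. For every $\gamma\in(0,3)$ there is a law in $\calP_0$,
with a binary outcome, for which $f_\av^{\,\gamma}$ is not convex.
\end{theorem}

For example, an average effect that breaks down at $(1,\Lam_0)$ and at
$(\Gam_0,1)$, with $\Gam_0,\Lam_0>1$, also breaks down wherever
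\[
        \frac{\Gam-1}{\Gam_0-1}+\frac{\Lam^3-1}{\Lam_0^3-1}\ge1.
\]
By Theorem~\ref{thm:three}, a QTE obeys no such interpolation rule. The reason
is visible in \eqref{eq:witness}. At a fixed threshold $y$, both conditions are
preserved by the interpolation in Lemma~\ref{lem:cube}. But different parts of
the frontier can use different thresholds.

\subsection{Frontier inference without smoothness}

By Theorem~\ref{thm:local}, differentiability of the frontier is a real
restriction on the observed law. The existing rate result in this model needs
repair for a further reason.

\begin{remark}[The level-set hypotheses]\label{rem:levelset}
The Hausdorff-rate part of Theorem~6 in \citet{Wang2026} concerns the interior
zero set of a function $\kappa$ of $s$. It assumes that this set is nonempty and
lies inside a compact subset of the open sensitivity rectangle, near which
$\kappa$ is continuously differentiable, and that $\nabla\kappa\ne0$ on the set.
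These conditions cannot hold together. The zero set would be compact, and at a
point of it maximizing $\Gam-\Lam$ the gradient would be a nonzero multiple of
$(1,-1)$. But $\kappa$ is nondecreasing in both coordinates. The set-inclusion
part of that theorem is not affected.
\end{remark}

We use instead the rate at which the CDF envelopes move with $\Lam$. It is
controlled by a condition that does not involve densities.

\begin{assumption}[Residual variation]\label{ass:v}
There is $v\in(0,1]$ such that, for all $a$ and $y$,
\[
        E_0[p_a(y,X)\{1-p_a(y,X)\}]\ \ge\ v\,E_0p_a(y,X)\,\{1-E_0p_a(y,X)\}.
\]
\end{assumption}

In words, covariates explain at most a share $1-v$ of the variance of each
threshold indicator under the standardized law. With no covariates the
assumption holds with $v=1$ for every outcome distribution.

Fix $\calS=[1,\bar\Gam]\times[1,\bar\Lam]$ with $\bar\Lam>1$, and fix
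$\tau_L\in(0,1/2]$. Write $\bar f_\tau=\min\{f_\tau,\bar\Lam\}$. Given any
estimates $\widehat\psi^+_{1,s}$ and $\widehat\psi^-_{0,s}$ and any real $t$,
let $\widehat f^{\,t}_\tau(\Gam)$ be the infimum of the $\Lam\in[1,\bar\Lam]$
for which some $y$ satisfies
\begin{equation}\label{eq:slack}
        \widehat\psi^+_{1,s}(y)\ge\tau-t
        \qquad\text{and}\qquad
        \widehat\psi^-_{0,s}(y')<\tau+t\ \text{ for all }y'<y,
\end{equation}
with $\inf\emptyset=\bar\Lam$. The plug-in frontier is $\widehat f^{\,0}_\tau$.
The containment in the next theorem is the CDF-band inversion of
\citet{Wang2026}, applied to the frontier. The new part is the width bound.

\begin{theorem}[Stability of the frontier]\label{thm:stable}
Suppose that both estimated envelopes are within $\varepsilon$ of the true ones,
uniformly over $s\in\calS$ and $y\in\mathbb R$. Then for all $\Gam\le\bar\Gam$
and $\tau\in[\tau_L,1-\tau_L]$, both $\bar f_\tau(\Gam)$ and
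$\widehat f^{\,0}_\tau(\Gam)$ lie in
$[\widehat f^{\,\varepsilon}_\tau(\Gam),\widehat f^{\,-\varepsilon}_\tau(\Gam)]$.
If Assumption~\ref{ass:v} holds and $\varepsilon\le\tau_L/4$, then
\[
        \log\widehat f^{\,-\varepsilon}_\tau(\Gam)
        -\log\widehat f^{\,\varepsilon}_\tau(\Gam)
        \ \le\ \frac{16(\bar\Gam\bar\Lam)^2}{\tau_L}\cdot\frac{\varepsilon}{v}.
\]
\end{theorem}

The statement is deterministic, so it applies to any covariate space and any
estimator of the envelopes. The factor $1/v$ cannot be removed by using a
different estimator.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Fix $\eta\in(0,1/2]$ and $J\ge3$. Let $\calP(v)$ consist of the laws in
$\calP_\eta$ with $X\in\{1,\dots,J\}$, $\pi_0,\pi_1\ge\eta$ and
$\omega\le1/\eta$ that satisfy Assumption~\ref{ass:v}. For $n$ independent
observations and $0<v\le1/(4\bar\Lam)$,
\[
        \inf_{\widetilde f}\ \sup_{P\in\calP(v)}
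        E_P\sup_{\substack{1\le\Gam\le\bar\Gam\\ \tau_L\le\tau\le1-\tau_L}}
        \big|\log\widetilde f_\tau(\Gam)-\log\bar f_\tau(\Gam)\big|
        \ \asymp\ \min\Big\{1,\frac1{v\sqrt n}\Big\}.
\]
The constants depend only on $(\eta,J,\tau_L,\bar\Gam,\bar\Lam)$. The plug-in
frontier based on empirical cell frequencies and CDFs satisfies the upper bound
for every $v\in(0,1]$.
\end{theorem}

Highly predictive covariates narrow the envelopes, and for the same reason they
can make the frontier harder to locate. The QTE bounds are harder still. The
family used for the lower bound shows that they cannot be estimated uniformly
consistently over $\calP(v)$.

\section{Numerical illustration}\label{sec:numerical}

Take $\eta=0.1$, so that $\xi=1/9$. Let $g$ be piecewise linear through $(1,3)$,
$(1.5,2.8)$ and $(2,2.3)$. The conditions of Theorem~\ref{thm:local}(ii) follow
from $\xi g/\{\Gam(\Gam+\xi)\}<-g'<g/(\Gam+\xi)$. Here the left side is at most
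$0.3$, the right side exceeds $1.08$, and $-g'$ is $0.4$ or $1$. So $g$ is the
frontier of a median effect under some law. It is not the frontier of an average
effect under any law, since $2.8^3>(3^3+2.3^3)/2$.

In the smoking-cessation analysis of \citet{Wang2026}, the reported lower bound
at $\tau=0.75$ is positive at both $(2,1)$ and $(1,1.5)$. Treat these estimates
as population values, and take $\eta=0.1$ for illustration.
Corollary~\ref{cor:onelayer} then certifies a positive effect at $(1.25,1.2)$,
because $1.2\times1.225\le1.5$. It does not certify $(1.3,1.2)$, although that
point lies well below the segment joining the two analyses. Some law passes both
one-layer analyses and breaks down there.

The same analysis summarizes the plug-in frontier by the smallest product
$\Gam\Lam$ at which breakdown occurs. Corollary~\ref{cor:slope} gives
$f(1)\le\Gam f(\Gam)$. Up to grid error, this summary is therefore always the
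shift-only breakdown point $f(1)$.

\section{Discussion}\label{sec:discussion}

The nested model imposes a definite geometry on its frontiers. Overlap fixes an
interval of exchange rates between confounding and outcome shift. Average
effects obey one more rule, convexity after cubing. A quantile effect obeys no
further local rule inside that interval, so beyond
Corollary~\ref{cor:onelayer} its robustness to both biases has to be computed
from the data. The computation is well behaved. A grid of mesh $h$ in $\Gam$
determines $\log f_\tau$ to within $h$, and sampling error passes from the
envelopes to the frontier linearly.

The converses have limits. Theorem~\ref{thm:global} describes a closure, and its
approximations use a growing number of quantile levels and propensities near
zero or one. We have not characterized the global class for a single quantile
with covariates, or for a fixed overlap constant. For a single quantile it lies
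between the sufficient condition of Theorem~\ref{thm:local}(ii) and the
necessary conditions of Corollary~\ref{cor:slope}, and
Proposition~\ref{prop:four} shows that further constraints can appear. The
minimax rate is for a fixed finite covariate support. Finally, all results
concern the armwise model. Restrictions on the joint law of the potential
outcomes can prevent armwise bounds from being attained together, as
\citet{QiXiong2026} show in a model with several environments, and may give a
different class of curves.

\appendix

\section{Proofs for exchange rates}\label{app:exchange}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Fix $e$. Write $C_i,u_i,\ell_i,G_i$ for the objects at $s_i$. Define
\[
        r(p)=\frac{C_2(p)}{C_1(p)},\qquad
        \bar r(p)=\frac{1-C_2(p)}{1-C_1(p)},\qquad 0<p<1.
\]

\emph{The two ratios.} For $p\le1/(\Gam_1+1)$ we have $r=C_2(p)/(u_1p)$, which
is nonincreasing by concavity. For larger $p$ we have
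$r=1+(\ell_1-\ell_2)(1-p)/C_1(p)$, which is also nonincreasing. So $r$ is
nonincreasing, and it equals $u_2/u_1$ near zero.

For $p\le1/(\Gam_2+1)$, the ratio $\bar r=(1-u_2p)/(1-u_1p)$ is nonincreasing.
For larger $p$ it equals $\ell_2$ divided by the slope of the chord of $C_1$
over $[p,1]$, so it is nondecreasing. It equals $\ell_2/\ell_1$ near one. Hence
\begin{equation}\label{eq:sups}
        \sup r=1+\frac{(1-e)h}{e+(1-e)\Gam_1},\qquad
        \sup\frac1{\bar r}=1+\frac{(1-e)h}{1-e+e\Gam_2},
\end{equation}
and the second supremum is attained at $p=1/(\Gam_2+1)$.

\emph{Proof of \eqref{eq:steep}.} If $\Lam_1/\Lam_2$ is at least both suprema,
then each branch of $T_{\Lam_1}(C_1)$ is at least the corresponding branch of
$T_{\Lam_2}(C_2)$. Thus $G_1\ge G_2$. Both suprema are nonincreasing in $e$. At
$e=\eta$ they equal $1+h/(\Gam_1+\xi)$ and $1+h/(1+\xi\Gam_2)$. This proves
sufficiency.

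Conversely, suppose that $G_1\ge G_2$ at $e=\eta$. Small $p$ gives
$\Lam_1u_1\ge\Lam_2u_2$. At $p=1/(\Gam_2+1)$ we have
$C_2=u_2/(\Gam_2+1)\ge1/2$, because $\eta\le1/2$. Therefore
\[
        1-(1-C_2)/\Lam_2=G_2\le G_1\le1-(1-C_1)/\Lam_1
\]
at that point, which gives $\Lam_1/\Lam_2\ge\sup(1/\bar r)$.

\emph{Proof of \eqref{eq:flat}.} Both sides hold if $\Lam_2>\Lam_1$, so assume
$\Lam_2\le\Lam_1$. Let $p_*$ solve $C_1(p_*)=1/(\Lam_1+1)$.

For $p<p_*$, put $\theta=C_1(p)/C_1(p_*)$. Then $G_1(p)=\theta G_1(p_*)$. Since
$r$ is nonincreasing, $C_2(p)\ge\theta C_2(p_*)$, and concavity of $T_{\Lam_2}$
gives $G_2(p)\ge\theta G_2(p_*)$. So it suffices to compare the maps on
$[p_*,1)$.

On that interval, $G_1=1-(1-C_1)/\Lam_1\ge\Lam_2/(\Lam_2+1)$. For
$z\ge\Lam_2/(\Lam_2+1)$, the inequality $T_{\Lam_2}(q)\ge z$ is equivalent to
$1-q\le\Lam_2(1-z)$. Hence $G_2\ge G_1$ everywhere if and only if
\[
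        \Lam_2/\Lam_1\ \ge\ \sup_{[p_*,1)}\bar r=\max\{\bar r(p_*),\ \ell_2/\ell_1\}.
\]
From $r\le u_2/u_1$ we get $\bar r(p_*)\ge1-(u_2-u_1)/(u_1\Lam_1)$. Equality
holds if $p_*\le1/(\Gam_2+1)$, and otherwise $\bar r(p_*)\le\ell_2/\ell_1$. In
both cases the condition becomes
\[
        \Lam_1-\Lam_2\le
        \min\Big\{\frac{u_2-u_1}{u_1},\ \Lam_1\frac{\ell_1-\ell_2}{\ell_1}\Big\}
        =\min\Big\{\frac{(1-e)h}{e+(1-e)\Gam_1},\
        \frac{\Lam_1(1-e)h}{\Gam_2(e\Gam_1+1-e)}\Big\}.
\]
Both terms are nonincreasing in $e$. Taking $e=1-\eta$ gives \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
Each region $\calN$ is closed upward under $\preceq_\eta$, so $f$ is
nonincreasing. Let $\Gam_1\le\Gam_2$. If $(\Gam_2,\Lam_2)\in\calN$, choose
$\Lam_1$ to give equality in \eqref{eq:steep}. Then $(\Gam_1,\Lam_1)\in\calN$.
Letting $\Lam_2\downarrow f(\Gam_2)$ proves the display and the dichotomy. The
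factor in the display is at most $1+h\le\exp(h)$, so $\log f$ is $1$-Lipschitz.

If $(\Gam_1,\Lam_1)\in\calN$, let $d$ be the right side of \eqref{eq:flat}. Then
$(\Gam_2,\max\{1,\Lam_1-d\})\in\calN$. Letting $\Lam_1\downarrow f(\Gam_1)$
shows that, when $f(\Gam_2)>1$,
\[
        f(\Gam_1)-f(\Gam_2)\ge\xi(\Gam_2-\Gam_1)
        \min\Big\{\frac{f(\Gam_1)}{\Gam_2(\Gam_1+\xi)},\ \frac1{1+\xi\Gam_1}\Big\}.
\]
The last claim follows from the two bounds, continuity of $f$, and
$1+\xi\Gam\le\Gam+\xi$.
\end{proof}

\section{Proofs for attainable frontiers}\label{app:attain}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Put $\tau_0=0$ and $\tau_{k+1}=1$. Choose $w>0$ with
$2w<\min_j(\tau_{j+1}-\tau_j)$, so that $2kw<1$. Let
\[
        c_{1j}=\tau_j-wz_{1j},\qquad c_{0j}=\tau_j-w(1-z_{0j}).
\]
For each $a$, the intervals $[c_{aj},c_{aj}+w]$ lie in $(0,1)$, are disjoint,
and increase with $j$.

Let $\pi_0=\pi_1=1/2$, and let $X$ be uniform on $[0,1]$ in both populations.
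Choose $2k$ disjoint intervals $I_{aj}$ of length $w$. On $I_{aj}$, set
$e_a(x)=e_{aj}$, and give the arm-$a$ outcome the CDF $y\mapsto F_{aj}(y-2j)$.
Outside all these intervals set $e_a=1/2$. Outside $\bigcup_jI_{aj}$, let the
arm-$a$ outcome be a deterministic step function of $X$ with values in
$\{2j-1/2:1\le j\le k+1\}$. Choose the step lengths so that the standardized
arm-$a$ law has mass $c_{aj}$ strictly below $2j$, for each $j\le k$. The
ordering of the intervals $[c_{aj},c_{aj}+w]$ makes these lengths positive. All
conditional laws are piecewise constant in $x$, so $X$ can be replaced by a
finite label.

The map $G_s$ fixes zero and one. For $2j-1/2\le y<2j+3/2$, it follows that
\begin{align*}
        \psi^+_{1,s}(y)-\tau_j&=w\big[G_s\{F_{1j}(y-2j),e_{1j}\}-z_{1j}\big],\\
        \psi^-_{0,s}(y)-\tau_j&=w\big[z_{0j}-G_s\{1-F_{0j}(y-2j),e_{0j}\}\big].
\end{align*}
Both expressions are negative for $y<2j$ and positive for $y\ge2j+1$ in this
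range. Inverting them gives \eqref{eq:embed}.

For the last claim, let each $F_{aj}$ have two atoms. Give mass $p_{1j}$ to the
lower atom of $F_{1j}$ and mass $p_{0j}$ to the upper atom of $F_{0j}$. The
first quantile in \eqref{eq:embed} is the lower atom exactly on $H_{1j}$. The
second is the upper atom exactly on $H_{0j}$. Atoms $\{1/3,1\}$ for $F_{1j}$ and
$\{0,2/3\}$ for $F_{0j}$ give the intersection. Atoms $\{0,2/3\}$ for $F_{1j}$
and $\{1/3,1\}$ for $F_{0j}$ give the union.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Necessity holds because $\calN_\tau$ is closed upward. For sufficiency, each
pair $(s,s')\in V\times W$ admits $p,z\in(0,1)$ and $e\in[\eta,1-\eta]$ with
$G_{s'}(p,e)<z<G_s(p,e)$. There are at most two pairs. Assign their triples
$(p,e,z)$ to the two arms in Lemma~\ref{lem:embed} with $k=1$, repeating the
triple if there is only one. If $|V|=1$, the set $H_{11}\cap H_{01}$ contains
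$V$ and misses $W$. If $|W|=1$, the set $H_{11}\cup H_{01}$ does.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onelayer}]
Apply Theorem~\ref{thm:three} with $V=\{s\}$, $s=(\Gam,\Lam)$, and
$W=\{(1,\Lam_0),(\Gam_0,1)\}$. The implication holds exactly when
$s\preceq_\eta(1,\Lam_0)$ or $s\preceq_\eta(\Gam_0,1)$. By \eqref{eq:steep} and
$1/(1+\xi)=1-\eta$, the first relation is the first inequality. For
$\Gam\le\Gam_0$, the second relation is the second inequality by
\eqref{eq:flat}. For $\Gam>\Gam_0$, the second relation fails by
\eqref{eq:steep}, and the second inequality fails as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Write $s_1=(4,5)$, $s_2=(6,3)$, $s_1'=(3,10-\delta)$ and $s_2'=(5,9/2)$. By
Theorem~\ref{thm:order} with $\xi=0$, the four relations $s_i\preceq_0s_j'$
would require $10-\delta\ge10$, $9/2\ge5$, $10-\delta\ge12$ and $9/2\ge6$. All
fail strictly, so they also fail for small $\eta$.

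We claim that, for small $\delta$, there are $\theta,\theta'\in(0,1)$ such that
on $[0,1]^2$
\begin{gather}
        G_{s_1'}\ge(1-\theta)G_{s_1}+\theta G_{s_2},\qquad
        G_{s_2'}\ge(1-\theta')G_{s_1}+\theta'G_{s_2},\label{eq:fourA}\\
        G_{s_1}\le(1-\theta)G_{s_1'}+\theta G_{s_2'}.\label{eq:fourB}
\end{gather}
The inequality for $s_2'$ follows from Lemma~\ref{lem:cube}, proved
independently below, because $(9/2)^3>(5^3+3^3)/2$.

For the other two, let $D_s(p,e)=\{G_s(p,e)-p\}/\{p(1-p)\}$. Since $G_s$ is
affine in $p$ near zero and near one, $D_s$ extends to $[0,1]^2$ and is jointly
continuous in $(s,p,e)$. Compare $s^\circ=(3,10)$ with $s_1$, using the ratios
$r,\bar r$ of Appendix~\ref{app:exchange} at $(\Gam_1,\Gam_2)=(3,4)$. By
\eqref{eq:sups}, $r\le4/3$ and $1/\bar r\le2$, and the latter bound is strict
when $e>0$. When $e=0$, the ratio $1/\bar r$ equals $(1-3p)/(1-4p)$ up to
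$p=1/5$, then $4(1-3p)/(1-p)$ up to $p=1/4$, and then $4/3$. So it equals two
only at $(p,e)=(1/5,0)$. Comparing branches, and slopes at $p=0$ and $p=1$, we
get $D_{s^\circ}\ge D_{s_1}$, strictly except possibly at $(1/5,0)$.

At that point $G_s=1-4/(5\Gam\Lam)$ for all $\Gam\ge4$. Since $18<20<22.5$, we
have $D_{s_2}<D_{s_1}<D_{s_2'}$ on a neighborhood of the point. Off this
neighborhood, $D_{s^\circ}-D_{s_1}$ has a positive minimum. Hence, for small
$\theta>0$,
\[
        D_{s^\circ}>(1-\theta)D_{s_1}+\theta D_{s_2},\qquad
        D_{s_1}<(1-\theta)D_{s^\circ}+\theta D_{s_2'}
        \qquad\text{on }[0,1]^2.
\]
By compactness these inequalities persist when $s^\circ$ is replaced by $s_1'$
with $\delta$ small. This proves the claim.

Now suppose that $V\subset\calN_\tau$ and $W\cap\calN_\tau=\emptyset$. Let
$B_1(y)$ and $B_0(y)$ be the sets of $s$ that satisfy the first and the second
condition in \eqref{eq:witness}. The first set grows with $y$ and the second
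shrinks. Choose $y_i$ with $s_i\in B_1(y_i)\cap B_0(y_i)$. Whatever the order of
$y_1$ and $y_2$, one of the sets $B_1(y_1),B_0(y_1)$ contains both $s_1$ and
$s_2$. By \eqref{eq:fourA}, it contains $s_1'$ and $s_2'$. The other set then
contains neither, since they are outside $\calN_\tau$. By \eqref{eq:fourB}, it
does not contain $s_1$. (For $B_0(y_1)$, apply \eqref{eq:fourB} at the larger of
two thresholds $y'<y_1$ at which $s_1'$ and $s_2'$ violate the condition.) This
contradicts the choice of $y_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pp}]
The function $\alpha$ is continuous and strictly decreasing in $\Lam$. For CDFs
of the stated kind, so is \eqref{eq:embed}. Since $g>1$, the frontier equals $g$
exactly when \eqref{eq:embed} vanishes on the graph of $g$, that is, when
$b_0=F_{01}\circ F_{11}^{-1}\circ b_1$. This implies the sign condition.

Conversely, the sign condition gives $b_0=\varphi\circ b_1$ for a strictly
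increasing bijection $\varphi$ between the compact intervals $b_1(I)$ and
$b_0(I)$ in $(0,1)$. Such a map is continuous. Extend it to an increasing
homeomorphism of $[0,1]$, and take $F_{01}=\varphi$ and $F_{11}$ uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(i) Call $(p,e)$ regular if $0<p<1$, $p\ne1/(\Gam_0+1)$ and
$C_{\Gam_0}(p,e)\ne1/(\Lam_0+1)$. Near $(s_0,p)$ the map $G$ is then smooth,
with $\partial_pG>0$ and $\partial_\Lam G>0$. Let
$m(p,e)=\partial_\Gam G/\partial_\Lam G$ at $s_0$. With $u=u_{\Gam_0}(e)$,
differentiation gives
\[
        m(p,e)=
        \begin{cases}
        \dfrac{\Lam_0(1-e)p}{1-up},&\dfrac1{u(\Lam_0+1)}<p<\dfrac1{\Gam_0+1},\\[3ex]
        \dfrac{\Lam_0(1-e)}{\Gam_0(e\Gam_0+1-e)},&1/2<p<1.
        \end{cases}
\]
For $e=\eta$ the first range is nonempty, since $u\ge(\Gam_0+1)/2$ and
$\Lam_0>1$. At its right end, $m$ tends to $\Lam_0/(1+\xi\Gam_0)=\sigma_+(s_0)$.
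So there is a regular pair $(p_{11},e_{11})$ with $m>m_1$.

For $e=1-\eta$ the second range gives $m=\xi\Lam_0/\{\Gam_0(\Gam_0+\xi)\}$. If
this exceeds $\sigma_-(s_0)$, then $\Lam_0>(\Gam_0+\xi)/(1+\xi\Gam_0)$, which
says that the first range is nonempty. At its left end, $m$ tends to
$\eta/u=\xi/(1+\xi\Gam_0)=\sigma_-(s_0)$. In either case there is a regular pair
$(p_{01},e_{01})$ with $m<m_0$.

Put $z_{a1}=G_{s_0}(p_{a1},e_{a1})$ and $\alpha_a(s)=\alpha(s;e_{a1},z_{a1})$.
By the implicit function theorem, $\alpha_a$ is smooth near $s_0$ with
$\partial_\Lam\alpha_a<0$, and on a neighborhood of $s_0$
\[
        \partial_\Gam\alpha_1/\partial_\Lam\alpha_1>m_1,\qquad
        \partial_\Gam\alpha_0/\partial_\Lam\alpha_0<m_0.
\]
The function $\alpha_a(\Gam,g(\Gam))$ is Lipschitz near $\Gam_0$. Almost
everywhere its derivative is
$\partial_\Lam\alpha_a\,(\partial_\Gam\alpha_a/\partial_\Lam\alpha_a+g')$, which
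is negative for $a=1$ and positive for $a=0$. Thus $b_1$ and $b_0$ are both
strictly decreasing on a compact neighborhood of $\Gam_0$ on which $g>1$. Apply
Proposition~\ref{prop:pp} and Lemma~\ref{lem:embed}.

(ii) The second hypothesis makes $g$ decreasing. Take $e_{11}=\eta$,
$e_{01}=1-\eta$, $z_{11}=z$ and $z_{01}=1-z$, with
$0<z\le1/\{2\bar\Gam g(1)\}$. By \eqref{eq:crude},
$b_1\le z$ and $b_0\le z\Gam g(\Gam)\le1/2$. Along the graph of $g$, both layers
are therefore on their first branch for arm one and on their second branch for
arm zero. Hence
\[
        b_1(\Gam)=\frac{z}{(1-\eta)(\Gam+\xi)g(\Gam)},\qquad
        b_0(\Gam)=\frac{z\,g(\Gam)}{(1-\eta)(1+\xi/\Gam)}.
\]
Both are strictly decreasing, and we conclude as before. If
$\tau\le1/\{2\bar\Gam g(1)\}$, take $z=\tau$. Since $e_{11}+e_{01}=1$, the
covariate-free law with propensity $\eta$ and arm CDFs $F_{11},F_{01}$ then
satisfies \eqref{eq:embed}.
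\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The class $\calC$ is closed. By Corollary~\ref{cor:slope} with $\xi=0$, it
contains every finite frontier. It remains to prove the approximation.

For $p,z\in(0,1)$ and $e\in[0,1]$, the sets $\{s:G_s(p,e)\ge z\}$ and
$\{s:G_s(p,e)>z\}$ both have the frontier
\begin{equation}\label{eq:leaf}
        \Gam\mapsto\max\Big\{1,\ \frac{z}{C_\Gam(p,e)},\
        \frac{1-C_\Gam(p,e)}{1-z}\Big\},
\end{equation}
which is jointly continuous in $(\Gam,e)$.

Let $d=(\bar\Gam-1)/k$ and $\delta'>0$. For $1\le j\le k$, put $\Gam_j=1+jd$,
$\Lam_j=(1+\delta')g(\Gam_j)$, and
\[
        p_{1j}=\frac1{\Gam_j+1},\quad z_{1j}=1-\frac{p_{1j}}{\Lam_j},\qquad
        p_{0j}=\frac12,\quad z_{0j}=1-\frac1{2\Lam_j}.
\]
First evaluate \eqref{eq:leaf} at the limiting propensities $e_{1j}=0$ and
$e_{0j}=1$. For arm zero it is the constant $\Lam_j$. For arm one and
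$\Gam\le\Gam_j$, we have $C_\Gam=\Gam p_{1j}$, so the third term is
$\Lam_j(1+\Gam_j-\Gam)$. The second term is no larger, because
$z_{1j}=T_{\Lam_j}(\Gam_jp_{1j})\le\Lam_j\Gam_jp_{1j}$ and
$\Gam_j/\Gam\le1+\Gam_j-\Gam$. For $\Gam\ge\Gam_j$ the arm-one frontier is at
most $\Lam_j$. Thus $\bigcup_j(H_{1j}\cap H_{0j})$ has the frontier
\[
        f^*(\Gam)=\min_j\Lam_j\{1+(\Gam_j-\Gam)_+\}.
\]
Since $g\in\calC$, every term of the minimum is at least $(1+\delta')g(\Gam)$.
The term of the first grid point $\Gam_j\ge\Gam$ is at most
$(1+\delta')(1+d)g(\Gam)$.

Now take $e_{1j}=\eta$ and $e_{0j}=1-\eta$, keeping $p_{aj}$ and $z_{aj}$.
Lemma~\ref{lem:embed} gives a law in $\calP_\eta$ with
$\calN_\calT=\bigcup_j(H_{1j}\cap H_{0j})$. By continuity of \eqref{eq:leaf},
its frontier tends to $f^*$ uniformly on $[1,\bar\Gam]$ as $\eta\to0$. Choose
$\delta'$ small and then $\eta$ small.
\end{proof}

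\section{Proofs for average effects}\label{app:average}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Convexity of the cube gives $t\ge\theta$, so $t\Lam\ge\theta\Lam_2$. Also,
\[
        \frac{1-t}{1-\theta}
        =\frac{\Lam^2+\Lam\Lam_2+\Lam_2^2}{\Lam_1^2+\Lam_1\Lam_2+\Lam_2^2}
        \le\frac{\Lam}{\Lam_1},
\]
because $x+\Lam_2+\Lam_2^2/x$ is increasing for $x\ge\Lam_2$. Convexity of the
reciprocal gives $1/\Lam\le(1-\theta)/\Lam_1+\theta/\Lam_2$.

Fix $(p,e)$ and put $q_i=C_{\Gam_i}(p,e)$ and $q=C_\Gam(p,e)$. Then $q_1\le q_2$
and, by concavity in $\Gam$, $q\ge q_1+t(q_2-q_1)$. Therefore
\begin{align*}
        \Lam q&\ge\Lam q_1+\theta\Lam_2(q_2-q_1)
        =(1-\theta)\Lam_1q_1+\theta\Lam_2q_2,\\
        \frac{1-q}{\Lam}&\le\frac{1-q_2}{\Lam}+\frac{1-t}{\Lam}(q_2-q_1)
        \le(1-\theta)\frac{1-q_1}{\Lam_1}+\theta\frac{1-q_2}{\Lam_2}.
\end{align*}
So each branch of $T_\Lam(q)$ is at least
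$(1-\theta)T_{\Lam_1}(q_1)+\theta T_{\Lam_2}(q_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Since $Y$ is bounded, $\mu^-_s=c-\int G_s\,d\nu$ for a constant $c$ and a finite
positive measure $\nu$ on $[0,1]^2$. In particular $\calN_\av$ is closed and
contains $s_i=(\Gam_i,f_\av(\Gam_i))$ for any $\Gam_1<\Gam_2$. If the two
frontier values agree, then $f_\av$ is constant between them. Otherwise,
integrating Lemma~\ref{lem:cube} gives
$\mu^-_s\le(1-\theta)\mu^-_{s_1}+\theta\mu^-_{s_2}\le0$ at every interpolated
point $s$. Hence $f_\av^{\,3}$ is convex.

For sharpness, let $Y\in\{0,1\}$ and let $b,\epsilon>0$ be small. Take two
strata with masses $1/(1+b)$ and $b/(1+b)$ in both populations. Set
$(p_1(0,x),e_1(x))$ equal to $(1/8,1-\epsilon)$ on the first and to $(1/4,1/2)$
on the second. Near $s_0=(2,2)$,
\[
        (1+b)\,\psi^+_{1,s}(0)
        =b+\frac18\Big[\Lam\{1+\epsilon(\Gam-1)\}-\frac{b(7-\Gam)}{\Lam}\Big].
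\]
Split the strata so that the control outcome is a deterministic function of $X$,
equal to zero on a set of mass $\psi^+_{1,s_0}(0)$. Then
$\mu^-_s=\psi^+_{1,s_0}(0)-\psi^+_{1,s}(0)$, and near $s_0$ the frontier is the
level curve of the bracket.

At $\epsilon=0$ this curve is $\Gam=7+\zeta(\Lam)/b$, where
$\zeta(\Lam)=(2-5b/2)\Lam-\Lam^2$. At $\Lam=2$, the second derivative of $\Gam$
with respect to $\Lam^\gamma$ has the sign of
\[
        \Lam\zeta''-(\gamma-1)\zeta'=-4+(\gamma-1)(2+5b/2).
\]
This is negative for $\gamma<3$ and small $b$. The inverse of a decreasing
function with negative second derivative has negative second derivative. So
$\Lam^\gamma$ has negative second derivative in $\Gam$ along the curve at $s_0$.
By the implicit function theorem this remains true for small $\epsilon>0$.
\end{proof}

\section{Proofs for frontier inference}\label{app:inference}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
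Fix $\Gam$ and $\tau$. Let $f^t$ be defined by \eqref{eq:slack} with the true
envelopes. By \eqref{eq:witness}, $f^0=\bar f_\tau(\Gam)$. Both $f^t$ and
$\widehat f^{\,t}$ are nonincreasing in $t$, and the error bound gives
$f^{t+\varepsilon}\le\widehat f^{\,t}\le f^{t-\varepsilon}$. This proves the
containment. For the width it suffices to show that
\begin{equation}\label{eq:width}
        f^{-2\varepsilon}\le f^{2\varepsilon}\exp(4K\varepsilon),
        \qquad K=\frac{4M^2}{v\tau_L},\quad M=\bar\Gam\bar\Lam.
\end{equation}

Fix a threshold $y$. Let $(Z,e)$ be either $(p_1(y,X),e_1(X))$ or
$(1-p_0(y,X),e_0(X))$. Regard $H=E_0G_s(Z,e)$ as a function of
$\lambda=\log\Lam\in[0,\log\bar\Lam]$. It is nondecreasing and Lipschitz. The
right derivative of $G_s$ in $\lambda$ is $G_s$ on the first branch of $T_\Lam$
and $1-G_s$ on the second. In both cases it is at least $G_s(1-G_s)$. By
\eqref{eq:crude}, Assumption~\ref{ass:v}, and \eqref{eq:crude} again,
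\[
        H'\ \ge\ \frac{E_0\{Z(1-Z)\}}{M}\ \ge\ \frac{v\,E_0Z\,(1-E_0Z)}{M}
        \ \ge\ \frac{vH(1-H)}{M^2}
\]
almost everywhere. So $H'\ge1/K$ while $H\in[\tau_L/2,1-\tau_L/2]$.

Suppose that $\Lam$ satisfies the population version of \eqref{eq:slack} with
$t=2\varepsilon$ at some $y$, and that
$\Lam'=\Lam\exp(4K\varepsilon)\le\bar\Lam$. At $\Lam$ we have
$\psi^+_{1,s}(y)\ge\tau-2\varepsilon$. If it were still below
$\tau+2\varepsilon$ at $\Lam'$, it would have stayed in
$[\tau_L/2,1-\tau_L/2]$ and so gained at least $4\varepsilon$, a contradiction.
In the same way, $1-\psi^-_{0,s}(y')>1-\tau-2\varepsilon$ at $\Lam$ forces
$1-\psi^-_{0,s}(y')>1-\tau+2\varepsilon$ at $\Lam'$, for each $y'<y$. Hence
$f^{-2\varepsilon}\le\Lam'$. This bound is trivial if $\Lam'>\bar\Lam$. Taking
the infimum over $\Lam$ gives \eqref{eq:width}. If there is no such $\Lam$, then
$f^{2\varepsilon}=\bar\Lam$ and \eqref{eq:width} holds as well.
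\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Estimate $w(x)=P_0^X(x)$, $e_a(x)$ and $p_a(\cdot,x)$
empirically, with arbitrary admissible values when a cell is empty. Let
$\varepsilon_n$ be the resulting uniform error of the envelopes. On $\calS$ the
map $G_s$ is $M$-Lipschitz in each of $p$ and $e$, where $M=\bar\Gam\bar\Lam$.
Thus
\[
        \varepsilon_n\le\sum_x|\widehat w(x)-w(x)|
        +M\sum_xw(x)\Big\{|\widehat e_1(x)-e_1(x)|
        +\sum_a\sup_y|\widehat p_a(y,x)-p_a(y,x)|\Big\}.
\]
An empirical CDF based on $N\ge1$ observations has sup-norm error above $t$ with
probability at most $2\exp(-2Nt^2)$ \citep{Massart1990}. Its expected error is
therefore at most $2/\sqrt{N+1}$, a bound that also covers $N=0$ and sample
proportions. If $N$ is binomial with parameters $(n,\rho)$, then
$E(N+1)^{-1/2}\le(n\rho)^{-1/2}$. Each cell $\{R=1,A=a,X=x\}$ has probability at
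least $\eta^3w(x)$, and $\sum_x\sqrt{w(x)}\le\sqrt J$. Given the target sample
size $n_0$, the first sum has expectation at most $2\sqrt{J/(n_0+1)}$.
Altogether $E\varepsilon_n\le8M\sqrt{J/(n\eta^3)}$.

The loss of $\widehat f^{\,0}$ never exceeds $\log\bar\Lam$. If
$\varepsilon_n\le\tau_L/4$, it is at most $16M^2\varepsilon_n/(v\tau_L)$ by
Theorem~\ref{thm:stable}. Otherwise it is at most
$4\varepsilon_n\log(\bar\Lam)/\tau_L$. Taking expectations gives the upper
bound.

\emph{Lower bound.} For $\theta\in[1,\bar\Lam]$, define $P_\theta$ as follows.
Let $\pi_r=e_a=1/2$. In both populations let $X$ take three values, with masses
\[
        \frac{1-\theta v}{2},\qquad v\bar\Lam,\qquad
        \frac{1+\theta v}{2}-v\bar\Lam.
\]
The first and third masses are at least $1/4$. The control outcome is always
$1/2$. The treated outcome lies in $\{0,1\}$, and equals zero with probability
$1$, $1/(2\bar\Lam)$ and $0$ in the three strata. For $0\le y<1$, the left side
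of Assumption~\ref{ass:v} in arm one is at least $v/4$. In all other cases both
sides vanish. So $P_\theta\in\calP(v)$.

At $s=(1,\Lam)$ with $\Lam\le\bar\Lam$, we have
$\psi^+_{1,s}(0)=1/2+v(\Lam-\theta)/2$. Hence $\Delta^-_s(1/2)$ equals $-1/2$
for $\Lam\ge\theta$ and $1/2$ for $\Lam<\theta$. In particular
$\bar f_{1/2}(1)=\theta$.

The $\chi^2$ divergence between $P_\theta$ and $P_{\theta'}$ is at most
$2v^2(\theta-\theta')^2$. Take
$\theta-\theta'=\min\{\bar\Lam-1,1/(2v\sqrt n)\}$. The two sample laws then have
Kullback--Leibler divergence at most $1/2$, and so total variation distance at
most $1/2$. By Le Cam's two-point argument \citep[Chapter~2]{Tsybakov2009},
every estimator has risk at least
$\frac18\log(\theta/\theta')\ge(\theta-\theta')/(8\bar\Lam)$ under one of them.

Finally, fix $\Lam\in(1,\bar\Lam)$ and let $\theta$ and $\theta'$ approach it
from opposite sides. The sample laws merge in total variation, while their
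values of $\Delta^-_{(1,\Lam)}(1/2)$ differ by one. So this QTE bound has no
uniformly consistent estimator over $\calP(v)$.
\end{proof}

\end{document}
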